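# Fully Dynamic Computation of the Forest Matrix of Digraphs in Polylogarithmic Time via Random Walk Splicing

Claude

*Autonomous unpublished manuscript*

## Abstract

The forest matrix $\Omega=(I+L)^{-1}$ determines forest closeness centrality and the equilibrium of Friedkin–Johnsen opinion dynamics. Sun and Zhang showed that its diagonal can be estimated on any digraph in time linear in the number $n$ of nodes. We show that the same accuracy can be maintained under arbitrary arc insertions and deletions in polylogarithmic time per operation. With $l=O(\epsilon^{-2}\log(2/\delta))$, an update takes $O(l\log^5 n)$ time and a query takes $O(l\log^4 n)$ time. These bounds hold with high probability for each operation, without amortization, against an oblivious adversary. With probability $1-\delta$, a query returns a diagonal entry with relative error $\epsilon$, any entry $\omega_{ij}$ with error $\epsilon\omega_{jj}$, or an equilibrium opinion with error $\epsilon$. No assumption is made on degrees, connectivity or mixing, and arcs may be signed. The result rests on an analogue of link-cut trees for Markov chains, which samples an absorbing random walk exactly, however long it is, by splicing a few stored walks. It applies to every changing chain in which the expected number of returns to each state is bounded. We also prove that a uniform spanning forest cannot be maintained explicitly in subpolynomial time, and that a bound on the returns is necessary under the OMv conjecture.

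## 1 Introduction

For a graph with Laplacian $L$, the entries of the forest matrix $\Omega=(I+L)^{-1}$ are rooting probabilities in a uniform spanning converging forest [2]. Its diagonal gives the forest closeness centrality [15, 23]. In the Friedkin–Johnsen (FJ) model [10], it maps internal opinions to equilibrium opinions. Sun and Zhang [20] combined Wilson's algorithm [24] with an estimator of bounded relative variance. They thereby estimate the whole diagonal of any unweighted digraph in expected time $O(n\epsilon^{-2}\log(2/\delta))$. They named temporal graphs and signed graphs as the next targets.

When the graph changes, the direct approaches all have polynomial cost. Resampling a forest takes $\Omega(n)$ time. An entry can instead be estimated from absorbing random walks at query time, but on the complete graph one such walk has expected length $n$. One can store a walk from every node, but all these walks may pass through the node being updated. The question is whether updates and queries can both be fast on every digraph, with a proven error bound.

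We answer this question affirmatively. Our contributions are the following.

(i) We maintain the forest matrix of an arbitrary digraph, signed or unsigned, with polylogarithmic update and query time (Theorem 6.4). The diagonal keeps the relative error guarantee of [20] after any number of updates. We know of no earlier algorithm for general digraphs that has this guarantee with both times even sublinear in $n$.

(ii) We give an exact dynamic sampler for absorbing Markov chains (Theorem 6.3). Suppose that a walk from any state visits that state at most $K$ times in expectation. Then we can replace a row of the transition matrix, or sample a walk from a given state, in $\mathrm{poly}(K,\log n)$ time. For the forest matrix, $K=2$. The sampler stores a randomly ordered list of truncated walks. It reorders the list by a measure-preserving exchange of tails, and we prove that few exchanges bring any walk to the front.

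(iii) We prove two limitations. One insertion can force $\Omega(n^{1/6})$ arcs of a uniform forest to change (Theorem 4.1). Under the online matrix-vector (OMv) conjecture, a polynomial dependence on $K$ is unavoidable (Theorem 6.5).

All proofs are in the appendix.

## 2 Related Work

Static algorithms for the diagonal use Laplacian solvers [15, 23] or forest sampling [20]. We use the estimator of [20], whose off-diagonal and signed forms appear in [22] and [21]. The sample bound for signed graphs in [21] has an extra factor that depends on the negative cycles. Ours has no such factor.

The closest work on our problem is that of Sun, Zhou and Zhang [22]. They update a list of forests and report unbiased estimates with $O(1)$ time per operation. Their concentration bound is proved for independently sampled forests of a static graph. The forests in an updated list are derived from one another, so that bound does not apply to them.

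For undirected graphs, $\omega_{ii}$ is an effective resistance in an augmented graph. Dynamic Schur complements maintain effective resistances in sublinear but polynomial time [8, 3]. Subpolynomial time was recently achieved for insertions only [11]. Peng, Sachdeva, Yang and Zhao [16] study fully dynamic random-walk quantities on undirected expanders and $\kappa$-uniform digraphs. They maintain short walks explicitly, at a cost polynomial in the walk length. Dynamic PageRank algorithms also store short walks, and their polylogarithmic bounds for relative error need random arrivals or undirected graphs [1, 14]. Dynamic matrix inversion [17] is exact but takes polynomial time per update.

Several classical ideas enter our construction. Link-cut trees [19] assemble a path to the root by splicing stored paths, and they handle dynamic digraphs of out-degree one [5]. Long walks are stitched from precomputed pieces in [4]. Independence of the order in which walkers move is the abelian property of Diaconis and Fulton [6], which also underlies Wilson's algorithm. Weight-preserving exchanges of tails appear in Fomin's identity [9]. Our harmonic-sum bound is modelled on the analysis of randomized search trees [18]. What we add is an exact reordering of capacity-limited walks, the bound on its cost, and the resulting data structure.

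## 3 Preliminaries

### 3.1 Graph and Laplacian Matrix

Let $\mathcal G=(V,E)$ be a simple digraph with $n\ge2$ nodes and adjacency matrix $A=(a_{uv})$. We allow real weights with $|a_{uv}|\le W$, where $W\ge1$. Unweighted digraphs and signed digraphs have $W=1$. Put $d_u=\sum_v|a_{uv}|$, $D=\mathrm{diag}(d_u)$ and $L=D-A$. An undirected edge is a pair of opposite arcs.

The arcs leaving each node are kept in a balanced search tree with partial sums of absolute weights. Changing an arc, looking up an arc and drawing a random out-neighbor then take $O(\log n)$ time. Our space and initialization bounds exclude this representation of the input. Arithmetic operations and uniform random draws have unit cost.

### 3.2 Spanning Forests and Forest Matrix

A *spanning converging forest* is a set of arcs with no directed cycle and at most one arc leaving each node. Following its arcs from node $i$ leads to the *root* of $i$. The forest matrix is $\Omega=(I+L)^{-1}=(\omega_{ij})$. In an unweighted digraph, $\omega_{ij}$ is the probability that $j$ is the root of $i$ in a uniform forest [2]. For internal opinions $s\in[-1,1]^V$, the FJ equilibrium is $z=\Omega s$.

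### 3.3 Absorbing Chains and Dynamic Model

An *absorbing chain* has states $V\cup\{x\}$ and transition probabilities $P(u,v)$ for $u\in V$. The sink $x$ is reachable from every node, and the *absorbing walk* stops there. Let $g_{uv}$ be the expected number of visits to $v$ by the absorbing walk from $u$, counting time zero. We call the chain *$K$-transient* if $g_{vv}\le K$ for all $v\in V$. Walks in such a chain can still have length of order $nK$.

A *walk* is a sequence $\gamma=(v_0,\dots,v_k)$, $k\ge0$, whose steps $(v_{t-1},v_t)$ have positive probability. No step leaves $x$. We write $e(\gamma)=v_k$ for its end, and $m_\gamma(v)$ for the number of its steps that leave $v$. Each transition carries a sign $\pm1$, and $\sigma(\gamma)$ is the product of the signs along $\gamma$. For an absorbing walk, $r(\gamma)$ is its last node before $x$.

The adversary is *oblivious*: the sequence of operations is arbitrary and is revealed online, but it does not depend on the algorithm's random choices.

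## 4 From Forest Sampling to a Single Walk

In this section, we show that the forests of [20] cannot be kept up to date cheaply, and we identify the part of a forest that the estimator needs.

### 4.1 An Obstacle to Maintaining Forests

**Theorem 4.1.** For infinitely many $n$, there are unweighted $n$-node digraphs $\mathcal G$ and $\mathcal G'$ that differ in one arc and have the following property. Under every coupling of a uniform spanning converging forest $\phi$ of $\mathcal G$ with a uniform spanning converging forest $\phi'$ of $\mathcal G'$, we have $\mathbb E|\phi\,\triangle\,\phi'|=\Omega(n^{1/6})$.

The arc can be inserted and deleted repeatedly. Hence an explicit uniform forest costs polynomial time per update, even in the amortized sense.

### 4.2 Walk Interpretation of the Estimator

The *chain of $\mathcal G$* is given by
$$P(u,v)=\frac{|a_{uv}|}{1+d_u},\qquad P(u,x)=\frac1{1+d_u}.$$
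A transition $(u,v)$ has the sign of $a_{uv}$, and transitions to $x$ are positive. Changing arcs that leave $u$ changes only row $u$ of this chain.

**Lemma 4.2.** The chain of $\mathcal G$ is $(1+W)$-transient. If $\gamma$ is its absorbing walk from $i$, then
$$z_i=\mathbb E\big[\sigma(\gamma)s_{r(\gamma)}\big],\qquad \omega_{ij}=\frac{\mathbb I_{\{i=j\}}+\mathbb E\big[\sigma(\gamma)a_{r(\gamma)j}\big]}{1+d_j}.\tag{1}$$
Moreover, $\omega_{jj}\ge\frac1{2(1+d_j)}$ for every $j$.

For unweighted digraphs and $i=j$, formula (1) is the SCFV+ estimator of [20]. Its only random input is the endpoint of one walk. It remains to sample this walk without traversing it.

## 5 Reordering Random Walks by Splicing

In this section, the absorbing chain $P$ is fixed and arbitrary.

### 5.1 Walks with Capacities

Give each node an integer *capacity* $c(v)$ with $0\le c(v)\le b$, where $b\ge1$, and set $c(x)=0$. Take an ordered list of labelled *tokens*, each with a *source* in $V\cup\{x\}$.

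The *capacity process* releases the tokens one after another. A token at $v$ stops if $c(v)$ steps have already left $v$, counting its own steps and those of earlier tokens. Otherwise it takes a fresh step drawn from $P(v,\cdot)$.

A *run* is a sequence of walks $(\gamma_1,\gamma_2,\dots)$, one from the source of each token in order, such that
$$\sum_j m_{\gamma_j}(v)\le c(v)\quad\text{for every }v,\tag{R1}$$
$$\sum_{j\le i}m_{\gamma_j}(e(\gamma_i))=c(e(\gamma_i))\quad\text{for every }i.\tag{R2}$$
The *weight* of a run is the product of the probabilities of all its steps.

**Lemma 5.1.**

(a) The capacity process outputs a run, and the probability of each run is its weight.

(b) In a run, no walk has a step leaving the end of an earlier walk.

(c) If every node $v$ is the source of at least $c(v)$ tokens, then (R1) holds with equality at every node.

The capacities ensure that at most $b$ stored steps leave any node. Most tokens stop early as a result. The first token, however, is obstructed only by itself. In a $K$-transient chain, capacities of order $K\log n$ let it reach $x$ with high probability. We therefore want to make any given token the first one.

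### 5.2 An Exact Swap

The following procedure exchanges two consecutive tokens. It uses no randomness. We call each iteration of its loop a *splice*.

> **Algorithm 1: Swap$(\alpha,\beta)$**
>
> **Input:** consecutive walks of a run, with $\alpha$ before $\beta$.
>
> 1. While $\alpha$ has a step leaving $e(\beta)$, cut $\alpha$ just before its last such step and append the removed tail to $\beta$.
> 2. Exchange the positions of the two tokens, each keeping its modified walk.

For example, let $c(1)=2$, $c(2)=1$, $\alpha=(1,2,1,x)$ and $\beta=(2)$. After one splice, the first walk is $(2,1,x)$ and the second is $(1,2)$.

**Lemma 5.2.** Swap is a weight-preserving bijection from the runs for the original order to the runs for the exchanged order. Applying it again at the same positions restores the original run, using the same number of splices. The original $\beta$ is a prefix of the new $\beta$. The number of splices is at most $2m_\alpha(e(\beta))$, evaluated on the input.

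A *configuration* is an order of the tokens together with a run for that order. A random configuration is *faithful* if, conditional on the order, its run is distributed as the output of the capacity process.

A *move* carries one token $\tau$ by successive swaps to a target position. The target is the front, the back, or a position drawn independently of the configuration. By Lemmas 5.1(a) and 5.2, moves preserve faithfulness.

### 5.3 Number of Splices in a Random Order

A move may pass every other token, but most of its swaps perform no splice. The reason is that a walk can only grow when it moves forward. In a random order, a late walk therefore owns a small share of the steps leaving any node.

**Lemma 5.3.** Consider a faithful configuration with $N$ tokens in uniformly random order, followed by a token $\tau$. Let $\mathcal H_i$ be the $\sigma$-field generated by the tokens and walks in positions $i+1,\dots,N+1$. For every state $v$ and every $1\le i\le N$,
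$$\mathbb E\big[m_{\gamma_i}(v)\mid\mathcal H_i\big]\le b/i .$$

**Lemma 5.4.** Consider a faithful configuration with a token $\tau$ and $N$ other tokens whose relative order is uniformly random. For every $t>0$, a move of $\tau$ performs at most
$$2b\big(\log_2(N+1)+t\big)$$
splices, with probability at least $1-2^{-t}$.

This bound depends neither on the chain nor on the lengths of the walks.

## 6 Fully Dynamic Algorithm

### 6.1 Exact Sampling in a Changing Chain

The *standard state* for $(P,c)$ is the following random configuration. Its tokens are the pairs $(v,k)$ with $v\in V$ and $1\le k\le c(v)$, and token $(v,k)$ has source $v$. The order is uniformly random and the configuration is faithful.

Between operations, we store a standard state with $c(v)=b$ for all $v\in V$. We initialize it by running the capacity process.

> **Algorithm 2: Sample$(i)$**
>
> 1. Append a token $\tau$ with the stepless walk $(i)$, and move it to the front.
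> 2. Record the end, the last step and the sign of its walk $\gamma$.
> 3. Move $\tau$ to the back and delete it.
> 4. If $e(\gamma)\ne x$, continue $\gamma$ to $x$ with fresh steps, which are not stored.
> 5. Return $r(\gamma)$ and $\sigma(\gamma)$.

To change row $u$, we lower the capacity of $u$ to zero, so that the law of the state no longer involves that row. We then raise the capacity again using the new row. Each unit is removed or added as the first step of the first token, because there its effect on the law is explicit.

> **Algorithm 3: Update$(u)$**
>
> 1. Repeat $b$ times:
>    - Move the token $\tau=(u,c(u))$ to the front.
>    - Remove its first step $(u,v)$, make $v$ its source, and decrease $c(u)$ by one.
>    - Move $\tau$ to the back and delete it.
> 2. Replace row $u$ of the chain, including its signs.
> 3. Repeat $b$ times:
>    - Draw $v$ from $P(u,\cdot)$. Append a token $\tau$ with the walk $(v)$, and move it to the front.
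>    - Prepend the step $(u,v)$ to its walk, increase $c(u)$ by one, and rename $\tau$ as $(u,c(u))$.
>    - Move $\tau$ to a uniformly random position.

**Lemma 6.1.** Update turns a standard state for the old chain into a standard state for the new chain. Sample$(i)$ leaves the configuration unchanged, and its completed walk has exactly the law of the absorbing walk from $i$. Conditional on the source of $\tau$, every move in either algorithm satisfies the hypotheses of Lemma 5.4.

We store each walk in a balanced tree and skip all swaps that perform no splice.

**Lemma 6.2.** The configurations arising in Algorithms 2 and 3 can be stored in $O(nb)$ space so that a move with $T$ splices takes $O((1+T)\,b\log(nb))$ time. Each other access to the configuration in these algorithms takes $O(b\log(nb))$ time.

**Theorem 6.3.** Fix a constant $p\ge1$. Consider a chain that undergoes an oblivious sequence of row replacements and is always $K$-transient. Suppose that its rows can be sampled in $O(\log n)$ time. Set $b=\lceil(p+2)K\ln n\rceil$ and $\Lambda=\log(nK)$. Then:

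1. The structure uses $O(nK\Lambda)$ space and is initialized in $O(nK\Lambda^2)$ time.
2. Every call Sample$(i)$ returns $(r(\gamma),\sigma(\gamma))$, where $\gamma$ has exactly the law of the absorbing walk from $i$ in the current chain.
3. Each Update takes $O(K^3\Lambda^5)$ time, and each Sample takes $O(K^2\Lambda^4)$ time, with probability at least $1-n^{-p}$.

The law of the stored configuration depends only on the current chain, so no error accumulates and no rebuilding is needed. The sign can be replaced by any associative aggregate computable in constant time, such as the length or total reward of the walk. Different calls to one structure are correlated. We obtain independent samples from independent copies.

### 6.2 Maintaining the Forest Matrix

Keep $l$ independent copies of the sampler for the chain of $\mathcal G$. When an arc leaving $u$ changes, call Update$(u)$ in every copy. To estimate $\omega_{ij}$ or $z_i$, call Sample$(i)$ in every copy and replace the expectation in (1) by the average of the $l$ values. Denote the results by $\bar\omega_{ij}$ and $\bar z_i$.

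**Theorem 6.4.** Fix a constant $p\ge1$, let $\epsilon,\delta\in(0,1)$, and set $l=\lceil8W^2\epsilon^{-2}\ln(2/\delta)\rceil$. Let a digraph with weights in $[-W,W]$ undergo any oblivious sequence of arc insertions, deletions and weight changes. Every estimate is unbiased, and each satisfies its bound below with probability at least $1-\delta$:
$$|\bar\omega_{ij}-\omega_{ij}|\le\frac{\epsilon}{2(1+d_j)}\le\epsilon\,\omega_{jj},\qquad|\bar z_i-z_i|\le\epsilon.\tag{2}$$
Each update takes $O(lW^3\log^5(nW))$ time, and each query takes $O(lW^2\log^4(nW))$ time, with probability at least $1-l\,n^{-p}$. The space is $O(lnW\log(nW))$ and the initialization time is $O(lnW\log^2(nW))$. Changing an internal opinion takes $O(1)$ time.

Taking $W=1$ gives the bounds in the abstract. Since queries do not alter the stored configurations, their number has no effect on accuracy.

The theorem also maintains the forest distance $\rho_{ij}=y^\top\Omega y$ of an undirected graph with positive weights, where $i\ne j$ and $y=e_i-e_j$ is a difference of standard basis vectors. By Cauchy–Schwarz, $1=(y^\top e_i)^2\le\rho_{ij}(1+d_i)$, and likewise for $j$. Four entry queries satisfying (2) therefore give $\rho_{ij}$ with relative error $2\epsilon$.

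### 6.3 Necessity of Bounded Returns

The OMv conjecture [12] states that, for every $\eta>0$, no $O(N^{3-\eta})$-time algorithm with error probability at most $1/3$ computes the Boolean products of an $N\times N$ matrix with $N$ vectors presented online.

**Theorem 6.5.** Assume the OMv conjecture and let $\eta>0$. Consider data structures for digraphs with weights in $\{0,W\}$ that have polynomial preprocessing time and estimate a queried diagonal entry with relative error $1/2$, with probability $2/3$. No such structure has both update time $W^{1/2-\eta}n^{o(1)}$ and query time $W^{1-\eta}n^{o(1)}$.

Thus a polynomial dependence on $W$ in Theorem 6.4 is necessary. The proof gives the same conclusion for $K$ in Theorem 6.3.

## 7 Conclusions

The absorbing walk of an unweighted digraph visits each node at most twice in expectation. This fact makes forest sampling run in linear time. We have shown that it also suffices to maintain the forest matrix and the FJ equilibrium in polylogarithmic time under arbitrary updates, including on signed graphs.

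Our results are theoretical. We report no experiments and have not optimized the logarithmic factors. The main remaining question is whether similar bounds hold when updates may depend on earlier answers.

## A Appendix

### A.1 Proof of Theorem 4.1

Fix $k\ge1$. The nodes are one node $u$ and the integer triples $(t,h,q)$ with $0\le t\le k$, $|h|\le t$ and $1\le q\le k$. Thus $n=k(k+1)^2+1$. For $t<k$, node $(t,h,q)$ has arcs to all $2k$ nodes $(t+1,h\pm1,q')$. Each node $(k,h,q)$ with $h>0$ has an arc to $u$. This defines $\mathcal G$. The digraph $\mathcal G'$ also has the arc $(u,o)$, where $o=(0,0,1)$.

Let $f(\phi)$ be the sum of the increments of $h$ over the arcs of $\phi$ that join two triples. Then $|f(\phi)-f(\phi')|\le|\phi\triangle\phi'|$.

Since $\mathcal G$ is acyclic, its uniform forest $\phi$ is obtained by letting each node choose independently and uniformly between its outgoing arcs and being a root. Hence $\mathbb Ef(\phi)=0$. Let $B$ be the event that $u$ is the root of $o$. The forests of $\mathcal G'$ are the forests of $\mathcal G$, together with $\phi\cup\{(u,o)\}$ for each $\phi\notin B$. Therefore
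$$\mathbb Ef(\phi')=\frac{\mathbb Ef(\phi)+\mathbb E[f(\phi)\mathbb I_{B^c}]}{2-\mathbb P(B)}=-\frac{\mathbb E[f(\phi)\mathbb I_B]}{2-\mathbb P(B)}.$$

Conditional on the path from $o$ to its root, the nodes off that path contribute zero to $f$ in expectation. Let $Y$ be a sum of $k$ independent uniform signs. Then
$$\mathbb E[f(\phi)\mathbb I_B]=\Big(\frac{2k}{2k+1}\Big)^k\cdot\frac12\cdot\mathbb E\max(Y,0)\ge\frac18\,\mathbb E|Y|.$$
Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\sqrt{k/3}$. So every coupling satisfies $\mathbb E|\phi\triangle\phi'|\ge\frac1{16}\sqrt{k/3}=\Omega(n^{1/6})$. ∎

### A.2 Proof of Lemma 4.2

The walk is absorbed exactly once, so $\sum_ug_{vu}P(u,x)=1$. Since $P(u,v)\le W\,P(u,x)$, we get
$$g_{vv}=1+\sum_ug_{vu}P(u,v)\le1+W.$$

Let $Q=(I+D)^{-1}A$. Its absolute row sums are below one, so $\Omega=\sum_{k\ge0}Q^k(I+D)^{-1}$ converges absolutely. Expanding this series over walks gives $\omega_{iv}=\mathbb E[\sigma(\gamma)\mathbb I_{\{r(\gamma)=v\}}]$, which yields the formula for $z_i$. The identity $\Omega(I+L)=I$ reads $(1+d_j)\omega_{ij}=\mathbb I_{\{i=j\}}+\sum_v\omega_{iv}a_{vj}$, which yields the formula for $\omega_{ij}$.

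Finally, let $\theta$ be the sum of sign times probability over all walks from $j$ that end at their first return to $j$. Then $|\theta|<1$. Splitting closed walks at their returns gives
$$(1+d_j)\omega_{jj}=\sum_k(Q^k)_{jj}=\frac1{1-\theta}\ge\frac12.\qquad∎$$

### A.3 Proof of Lemma 5.1

(a) The process takes at most $\sum_vc(v)$ steps, and its stopping rule gives (R1) and (R2). Conversely, fix a run and suppose that all draws so far agree with it. By (R1), the current token does not stop before completing its walk. By (R2), it stops upon completing it. So the process outputs this run exactly when every draw agrees with it. The probability of that event is the weight.

(b) By (R2), the first $i$ walks exhaust the capacity of $e(\gamma_i)$. By (R1), no later walk leaves that state.

(c) Suppose that (R1) is strict at $v$. By (R2), no walk ends at $v$. Then each of the at least $c(v)$ walks starting at $v$ has a step leaving $v$, a contradiction. ∎

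### A.4 Proof of Lemma 5.2

Each splice shortens $\alpha$ and extends $\beta$. So the loop terminates, and the prefix claim holds. Let $(\alpha_t,\beta_t)$ be the pair after $t$ splices, for $0\le t\le T$. A splice preserves both sources and the combined multiset of steps. It also exchanges the two ends.

*The output is a run of the same weight.* The weight, condition (R1), and condition (R2) for the other walks depend on $\alpha$ and $\beta$ only through their combined steps. They are therefore preserved.

Let $c'(v)$ be the capacity left at $v$ by the walks preceding the pair. By (R1) and (R2),
$$m_{\alpha_t}(v)+m_{\beta_t}(v)=c'(v)\quad\text{for }v\in\{e(\alpha_t),e(\beta_t)\}\tag{3}$$
holds at $t=0$. Hence it holds for all $t$. At $t=T$, equation (3) gives (R2) for $\alpha_T$ in the later position. The loop ends with $m_{\alpha_T}(e(\beta_T))=0$, so (3) also gives (R2) for $\beta_T$ in the earlier position.

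*A second swap restores the input.* Consider splice $t$ and let $v=e(\beta_{t-1})$. The tail that it transfers begins with a step leaving $v$ and contains no other such step. Thus $e(\alpha_t)=v$, and the last step of $\beta_t$ leaving $v$ is the first step of that tail. A splice with the roles exchanged therefore takes $(\alpha_t,\beta_t)$ to $(\alpha_{t-1},\beta_{t-1})$.

It follows that the second swap reaches $(\alpha_0,\beta_0)$ after $T$ splices. It stops there, because $\beta_0$ has no step leaving $e(\alpha_0)$ by Lemma 5.1(b). This argument applies to both orders, so Swap is a bijection.

*Number of splices.* Since the ends alternate, each odd-numbered splice cuts at $e(\beta_0)$. It removes from $\alpha$ a step leaving that node. Hence $\lceil T/2\rceil\le m_{\alpha_0}(e(\beta_0))$. ∎

### A.5 Proof of Lemma 5.3

Each configuration with $\tau$ last has probability equal to the weight of its run divided by $N!$. For $j\le i$, let $\Phi_j$ carry the token in position $i$ to position $j$ by successive swaps.

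The map $\Phi_j$ permutes the $N!$ orders, and by Lemma 5.2 it is a weight-preserving bijection between the corresponding sets of runs. It is therefore a probability-preserving bijection on configurations. It changes nothing in positions after $i$. Moreover, the walk in position $j$ of its output extends the walk in position $i$ of its input.

Thus, for every event $H\in\mathcal H_i$,
$$\mathbb E[m_{\gamma_j}(v)\,\mathbb I_H]=\mathbb E\big[(m_{\gamma_j}(v)\circ\Phi_j)\,\mathbb I_H\big]\ge\mathbb E[m_{\gamma_i}(v)\,\mathbb I_H].$$
Summing over $j=1,\dots,i$ and using (R1) gives $b\,\mathbb P(H)\ge i\,\mathbb E[m_{\gamma_i}(v)\mathbb I_H]$. ∎

### A.6 Proof of Lemma 5.4

By Lemma 5.2, the configurations reachable by moving $\tau$ form a sequence of $N+1$ configurations, one for each position of $\tau$. Passing between two consecutive ones takes the same number of splices in either direction. So any move takes at most as many splices as the full passage from the back to the front.

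The member of this sequence with $\tau$ last is faithful, and its other tokens are in uniformly random order. It therefore suffices to bound the full passage, starting from a configuration as in Lemma 5.3.

The token $\tau$ meets $\gamma_N,\gamma_{N-1},\dots,\gamma_1$ in turn, and each of these walks is unchanged until it is met. Let $v_i$ be the end of the walk of $\tau$ when it meets $\gamma_i$. This state is determined by the original walks in positions after $i$, so it is $\mathcal H_i$-measurable.

Put $X_i=m_{\gamma_i}(v_i)/b\in[0,1]$. Lemma 5.3 gives $\mathbb E[X_i\mid\mathcal H_i]\le1/i$. Since $2^y\le1+y$ on $[0,1]$,
$$\mathbb E[2^{X_i}\mid\mathcal H_i]\le1+1/i .$$
The variables $X_{i+1},\dots,X_N$ are $\mathcal H_i$-measurable. Conditioning successively on $\mathcal H_1,\mathcal H_2,\dots,\mathcal H_N$ therefore yields
$$\mathbb E\,2^{X_1+\dots+X_N}\le\prod_{i=1}^N\Big(1+\frac1i\Big)=N+1 .$$
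By Markov's inequality, $\sum_iX_i\le\log_2(N+1)+t$ with probability at least $1-2^{-t}$. By Lemma 5.2, the number of splices is at most $2b\sum_iX_i$. ∎

### A.7 Proof of Lemma 6.1

We use three observations. In all of them, the tokens other than $\tau$ have a uniformly random relative order, which moves of $\tau$ do not alter.

*Appending.* By Lemma 5.1(c), a standard state exhausts every capacity, so a further token would take no step. Hence appending a stepless walk with an independently chosen source gives a configuration that is faithful conditional on that source.

*Deleting.* The last token does not influence earlier ones. Deleting it from a faithful configuration therefore leaves a faithful configuration. If the remaining tokens are those of a standard state, the deleted walk is stepless by Lemma 5.1(c).

*The first step.* Suppose that $\tau$ is first and has source $u$, with $c(u)\ge1$. The capacity process begins by drawing $v$ from $P(u,\cdot)$, independently of the order. Given $v$, the rest of it is the capacity process in which $\tau$ has source $v$ and $c(u)$ is smaller by one.

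Consider an iteration of line 1 of Update, starting from a standard state. The first move acts on a faithful configuration. After the first step is removed, the configuration is faithful for the reduced capacities, conditional on $v$. The relative order of the other tokens is still uniform under this conditioning. The second move preserves both properties. Deleting $\tau$ then leaves a standard state for the reduced capacities.

After line 1 we have $c(u)=0$, so the capacity process never samples row $u$. The state is therefore also standard for the new chain.

Consider an iteration of line 3. Conditional on $v$, appending $\tau$ and moving it to the front give faithful configurations. Now prepend $(u,v)$ and average over $v$. By the observation on the first step, the result is faithful for the increased capacities. Moving $\tau$ to an independent uniform position makes the entire order uniform, so the result is a standard state. This proves the claims about Update.

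In Sample$(i)$, the configuration is faithful before and after line 1. So $\gamma$ has the law of the first walk of the capacity process. This is the absorbing walk from $i$, stopped early if it visits some node for the $(b+1)$-st time. By the strong Markov property, line 4 completes it to an absorbing walk. By Lemma 5.2, line 3 restores the original configuration. ∎

### A.8 Proof of Lemma 6.2

Call the tokens other than $\tau$ *resting*. Their relative order is fixed during a move. We keep four structures.

1. The resting tokens are in an order-maintenance list, which supports insertion, deletion and comparison of positions in $O(1)$ worst-case time [7]. They are also in an array, from which we can draw a uniform target position.
2. For each node $v$, a search tree $B(v)$ holds the resting tokens whose walks end at $v$, sorted by position.
3. For each node $v$, a list holds the at most $b$ stored steps leaving $v$. Each such step has a *label*, which is the first token of $B(v)$, or $\infty$ if $B(v)$ is empty.
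4. Each token stores its source, its end, and a balanced tree of its steps in walk order. The tree has parent pointers, and its root points to the token. Every subtree stores its size, its sign product and its earliest label.

There are at most $nb+1$ tokens and $nb$ steps, so the space is $O(nb)$. With AVL trees, each of the following takes $O(\log(nb))$ worst-case time: a split, a join, a label change, and finding the owner and rank of a step. When $B(v)$ changes, we relabel the steps leaving $v$ in $O(b\log(nb))$ time.

*A splice.* To find the last step of $\alpha$ leaving $v$, or to learn that there is none, compute the owner and rank of every step leaving $v$. Then perform one split and one join. The end of one resting walk changes, which affects at most two trees $B(\cdot)$. The total time is $O(b\log(nb))$.

*Moving toward the front.* Let $v$ be the end of the walk of $\tau$. A swap with the preceding token performs a splice exactly when that token owns a step leaving $v$. By Lemma 5.1(b), all resting owners of such steps precede $\tau$. We scan the steps leaving $v$ and jump to the latest resting owner. The skipped swaps change no walk.

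*Moving toward the back.* A swap with the following token performs a splice exactly when the walk of $\tau$ leaves that token's end. By Lemma 5.1(b), all resting tokens with this property follow $\tau$. The earliest one is the earliest label in the tree of $\tau$, and we jump to it.

In either direction, if no such token exists or it lies beyond the target, we place $\tau$ at the target directly. So every search except the last is followed by at least one splice. This gives the bound for a move.

Adding or removing $\tau$ as a resting token changes at most one tree $B(\cdot)$. Adding or removing a first step, and reading the end, last step or sign of a walk, take $O(b+\log(nb))$ time. ∎

### A.9 Proof of Theorem 6.3

Initialization draws a random order of $nb$ tokens, samples $nb$ steps, and builds the structures of Section A.8. It takes $O(nb\log(nb))$ time and $O(nb)$ space. We have $b=O(K\Lambda)$ and $\log(nb)=O(\Lambda)$, which proves part 1.

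Fix the sequence of operations. By Lemma 6.1 and induction, the state before each operation is standard for the current chain. Part 2 follows from the same lemma.

Apply Lemma 5.4 with $N\le nb$ and $t=\log_2(4b\,n^{p+1})$. An Update makes $4b$ moves and a Sample makes two. So, except with probability $n^{-p-1}$, every move of a given operation performs $O(b\Lambda)$ splices. By Lemma 6.2, each move then takes $O(b^2\Lambda^2)$ time. This gives $O(b^3\Lambda^2)$ for Update, and $O(b^2\Lambda^2)$ for lines 1–3 of Sample.

Line 4 of Sample takes steps only if the absorbing walk visits some node more than $b$ times. The return probability of a node $v$ is $1-1/g_{vv}\le1-1/K$. This event therefore has probability at most $ne^{-b/K}\le n^{-p-1}$. The total failure probability is at most $2n^{-p-1}\le n^{-p}$, which proves part 3. ∎

### A.10 Proof of Theorem 6.4

By Lemma 4.2, Theorem 6.3 applies with $K=1+W$. The resource bounds follow by summing over the $l$ copies and taking a union bound. The samplers do not depend on $s$, so changing an internal opinion only changes an array entry.

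At a query, the copies return $l$ independent exact samples. By (1), the estimates are unbiased. The averaged values $\sigma(\gamma)a_{r(\gamma)j}$ or $\sigma(\gamma)s_{r(\gamma)}$ lie in $[-W,W]$.

Hoeffding's inequality [13] states that the average of $l$ independent variables in $[-W,W]$ deviates from its mean by more than $\xi$ with probability at most $2\exp(-l\xi^2/(2W^2))$. For $\xi=\epsilon/2$, this is at most $\delta$. Together with $\omega_{jj}\ge\frac1{2(1+d_j)}$, it gives (2). ∎

### A.11 Proof of Theorem 6.5

We use the following consequence of the OMv conjecture, proved in [12]. An $N\times N$ Boolean matrix $M$ is preprocessed in polynomial time. Then $N$ pairs of sets $S,T\subseteq\{1,\dots,N\}$ arrive online. For each pair, we must decide whether $M_{ij}=1$ for some $(i,j)\in S\times T$. For no $\eta'>0$ can this be done in total time $O(N^{3-\eta'})$ with error probability at most $1/3$.

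Set $W=100N^2$, and give every arc weight $W$. Take nodes $o,w,u_1,\dots,u_N,v_1,\dots,v_N$. The permanent arcs are $(u_i,v_j)$ whenever $M_{ij}=1$, and all arcs $(u_i,o)$ and $(v_j,o)$. For the current pair, we also include $(o,u_i)$ for $i\in S$ and $(v_j,w)$ for $j\in T$. Passing to the next pair takes at most $2N$ updates. We may assume that $S\ne\emptyset$.

The quantity $g_{oo}=(1+d_o)\omega_{oo}$ is the reciprocal of the probability that the walk from $o$ never returns to $o$.

If the answer is no, the walk returns within three steps unless it is absorbed first. Each of these steps absorbs it with probability at most $1/W$. Hence $g_{oo}\ge W/3>33N^2$.

If the answer is yes, there is a path $o,u_i,v_j,w$. View each step as a uniform choice of an outgoing arc, followed by an independent decision about absorption. The three arcs of this path are chosen with probability at least $1/(2N(N+1))$. In that case the walk never returns, since no arc leaves $w$. Hence $g_{oo}\le4N^2$.

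An estimate of $\omega_{oo}$ with relative error $1/2$ distinguishes the two cases. Taking the median over $O(\log N)$ independent structures makes all $N$ answers correct with probability at least $2/3$. Since $n=2N+2$, the assumed time bounds give total time $N^{3-2\eta+o(1)}$, a contradiction.

The same instances apply to a sampler with $K=1+W$. If the answer is no, then $r(\gamma)=w$ is impossible for the walk from $o$. If the answer is yes, each excursion from $o$ is absorbed at a node other than $w$ with probability at most $3/W$. Hence $\mathbb P(r(\gamma)\ne w)\le3g_{oo}/W<1/3$. So one sample decides the pair with probability at least $2/3$, and the same lower bound follows. ∎
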